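\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}

\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Ksharp}{K^{\#}}
\newcommand{\Ksum}{K^{\Sigma}_F}
\newcommand{\agg}{\mathsf{sum}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sem}[1]{[[#1]]}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NEXPTIME}{\ensuremath{\mathsf{NEXPTIME}}}

\title{A Decidable Modal Logic for Graph Neural Networks with Irrational Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A decidable modal logic for GNNs with irrational weights}
\institute{}

\begin{document}
\maketitle

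\begin{abstract}
We extend the modal logic $\Ksharp$ with nested sums and irrational coefficients. The resulting logic expresses exactly the graph neural networks (GNNs) with sum aggregation and piecewise affine combination functions. We prove that its satisfiability problem is decidable for real algebraic coefficients, whereas earlier procedures require rational ones. More generally, we characterise the computable real closed subfields of $\R$ for which it is decidable. We also prove that $\Ksharp$ stays \PSPACE-complete over number fields. In contrast, the weight $\sqrt2$ makes satisfiability of truncated ReLU networks \NEXPTIME-hard, and undecidable on undirected graphs.
\end{abstract}

\section{Introduction}

A graph neural network $A$ recognises a class $\sem A$ of pointed graphs, for instance the users that a social network should recommend. A formula $\phi$ offered as an explanation of $A$ defines another class $\sem\phi$. Nunn and Schwarzentruber~\cite{NS} study four ways of comparing the two.

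\begin{center}
\begin{minipage}{10cm}
\textbf{P1--P4: Checking an explanation}
\begin{itemize}
\item input: a GNN $A$ and a formula $\phi$
\item output: whether $\sem A=\sem\phi$ (P1), $\sem A\subseteq\sem\phi$ (P2), $\sem\phi\subseteq\sem A$ (P3), or $\sem A\cap\sem\phi\neq\emptyset$ (P4)
\end{itemize}
\end{minipage}
\end{center}

They translate GNNs into a modal logic $\Ksharp$, and prove that satisfiability of $\Ksharp$ is decidable, in $\mathsf{EXPTIME}^{\mathsf{NP}}$. Their translation stores each feature as a truth value, so it applies to truncated ReLU with integer weights. The bound was later lowered to \PSPACE~\cite{NSST}. Benedikt, Lu and Tan~\cite{BLT} treat rational weights: satisfiability is then \PSPACE-complete for truncated ReLU, and \NEXPTIME-complete for piecewise linear activations.

However, the theory of GNNs usually allows real weights~\cite{KL}, and a scaling factor such as $1/\sqrt2$ already lies outside these results. Rounding does not help. The condition $\#q=c\times\#p\land\#p\ge1$, where $\#p$ counts the successors satisfying $p$, is satisfiable for every rational $c>0$ and for no irrational one. The known proofs do not adapt either. They need the feature vectors to form a finite set, or at least a semilinear one, and a single irrational weight destroys both properties (see \cite[Remark 4.6]{BLT} and Example~\ref{ex:quadratic}).

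We remove the restriction to rational weights, using the geometry of numbers in place of semilinear sets. Our results are the following.
\begin{itemize}
\item For a field $F\subseteq\R$, we define a logic $\Ksum$. It contains $\Ksharp$ and matches the piecewise affine GNNs with weights in $F$ (Theorems~\ref{th:tognn} and~\ref{th:tologic}).
\item Our main result is that satisfiability of $\Ksum$, and hence P1--P4, is decidable over the real algebraic numbers. In fact, for a computable real closed $F$, satisfiability is decidable \emph{if and only if} linear independence over $\Q$ is decidable in $F$ (Theorem~\ref{th:main}). This also covers weights such as $\pi$.
\item With truncated ReLU and weights in $\Z[\sqrt2]$, satisfiability is \NEXPTIME-hard, and it is undecidable on undirected graphs (Theorem~\ref{th:lower}).
\item Satisfiability of $\Ksharp$ with coefficients in a real number field, given as part of the input, is \PSPACE-complete (Theorem~\ref{th:pspace}).
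\end{itemize}
We obtain no upper bound on the complexity of the full logic.

\emph{Outline.} Section~\ref{sec:gnn} fixes the networks and Section~\ref{sec:logic} the logic. Section~\ref{sec:corr} translates between them. Section~\ref{sec:dec} contains the decision procedure and the complexity results.

\section{Background on AC-GNN}\label{sec:gnn}

Graphs are finite and directed, and each vertex carries a valuation of the atomic propositions. A graph is \emph{undirected} if its edge relation is symmetric. Weights come from a subfield $F$ of $\R$.

\begin{definition}[effective field]
A field $F\subseteq\R$ is \emph{computable} if its elements have finite codes on which the field operations and the order are computable. It is \emph{effective} if, in addition, it is real closed and one can decide whether given elements are linearly independent over $\Q$.
\end{definition}

The real algebraic numbers form an effective field: write the given elements in a basis of a number field. So do the reals algebraic over $\Q(\pi)$. Indeed, $\Q(\pi)$ is a computably ordered copy of $\Q(X)$, over which polynomials can be factored. We can thus write the given elements in a basis of a finite extension, clear denominators and compare coefficients.

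\begin{definition}[circuit]
The gates of a \emph{circuit} are inputs, constants of $F$, additions, multiplications by a constant of $F$, and tests. The gate $\test(a,b)$ returns $b$ if $a\ge0$, and $0$ otherwise.
\end{definition}

Circuits compute piecewise affine functions, possibly discontinuous. They include $\mathrm{ReLU}(a)=\test(a,a)$, the step function, the truncated ReLU $\sigma(a)=\max(0,\min(1,a))$, and feedforward networks built from these.

\begin{definition}[GNN]
A GNN $A$ consists of circuits $\mathit{COMB}_1,\dots,\mathit{COMB}_L$ from $\R^{2d}$ to $\R^d$, and a circuit $\mathit{CLS}$ from $\R^d$ to $\R$. The state $x_0(u)$ of a vertex $u$ lists the truth values of $p_1,\dots,p_k$ at $u$, padded with zeros, and
\[
x_t(u)=\mathit{COMB}_t\Big(x_{t-1}(u),\sum_{u\to v}x_{t-1}(v)\Big).
\]
We put $(G,u)\in\sem A$ if $\mathit{CLS}(x_L(u))\ge0$, and call $A$ \emph{satisfiable} if $\sem A\ne\emptyset$.
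\end{definition}

\section{Our proposal: logic $\Ksum$}\label{sec:logic}

\subsection{Syntax}

With $p$ a proposition and $c\in F$, formulas and expressions are given by
\begin{align*}
\phi&::=p\mid\lnot\phi\mid\phi\lor\phi\mid E\ge0,\\
E&::=c\mid E+E\mid c\times E\mid 1_\phi\cdot E\mid\agg(E).
\end{align*}
They are stored as DAGs. The modal depth $md(\phi)$ is the nesting depth of $\agg$. Besides the usual connectives and comparisons, we use the abbreviations $1_\phi:=1_\phi\cdot1$, $\#\phi:=\agg(1_\phi)$ and $\Box\phi:=(\#\lnot\phi\le0)$.

We write $\Ksharp_F$ for the fragment in which the last two constructions occur only as $1_\phi$ and $\#\phi$. The logic $\Ksharp$ of~\cite{NS} is its restriction to integer coefficients.

\subsection{Semantics}

Propositions, connectives and arithmetic have their usual meaning. For the two remaining constructions,
\[
\sem{1_\phi\cdot E}_{G,u}=\begin{cases}\sem E_{G,u}&\text{if }G,u\models\phi,\\0&\text{otherwise,}\end{cases}
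\qquad
\sem{\agg(E)}_{G,u}=\sum_{u\to v}\sem E_{G,v}.
\]
The class of pointed graphs satisfying $\phi$ is $\sem\phi$, and $\phi$ is \emph{satisfiable} if this class is nonempty. By unravelling, a satisfiable $\phi$ holds at the root of a finite tree of height at most $md(\phi)$.

\begin{example}\label{ex:quadratic}
Let $E=\#q-\sqrt2\times\#p$, and consider $\Box(E>0)\land\agg(E)\le1$. A vertex satisfying this formula may have any number $k$ of successors, but then $\agg(\#p)\ge(k^2-k)/(2\sqrt2)$. So linear constraints force quadratic growth, and the possible pairs $(k,\agg(\#p))$ do not form a semilinear set. The proof is in the appendix.
\end{example}

\section{Correspondence}\label{sec:corr}

Both translations adapt those of~\cite{Barcelo,NS}.

\subsection{From logic to GNN}

\begin{theorem}\label{th:tognn}
From a $\Ksum$-formula $\phi$ one can build a GNN $A$ of polynomial size with $\sem A=\sem\phi$.
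\end{theorem}

\begin{proof}
Use one coordinate for each node of the DAG. Every layer copies the propositions. It recomputes the other coordinates from the previous state $x$ and the aggregated state $y$, using the corresponding gates for constants and arithmetic, and otherwise
\[
\begin{array}{lll}
\lnot\psi:\ 1-x_\psi,\quad&\psi\lor\chi:\ \test(x_\psi+x_\chi-1,1),\quad&E\ge0:\ \test(x_E,1),\\
\agg(E):\ y_E,\quad&1_\psi\cdot E:\ \test(x_\psi-1,x_E).
\end{array}
\]
A node of height $j$ has its correct value from layer $j+1$ onwards. Take as many layers as nodes, and $\mathit{CLS}(x)=x_\phi-1$. \qed
\end{proof}

\subsection{From GNN to logic}

\begin{theorem}\label{th:tologic}
From a GNN $A$ one can build a $\Ksum$-formula $tr(A)$ of polynomial size with $\sem{tr(A)}=\sem A$.
\end{theorem}

\begin{proof}
The coordinates of $x_0$ are the expressions $1_{p_i}$ and $0$. If $E_1,\dots,E_d$ describe $x_{t-1}$, feed $E_1,\dots,E_d,\agg(E_1),\dots,\agg(E_d)$ to $\mathit{COMB}_t$, and read each gate $\test(a,b)$ as $1_{a\ge0}\cdot b$. The outputs describe $x_t$. Treating $\mathit{CLS}$ in the same way gives an expression $E$, and $tr(A)$ is $E\ge0$. \qed
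\end{proof}

\section{Decidability}\label{sec:dec}

Models can be enumerated, so we need finite certificates of unsatisfiability. We first restate satisfiability as a question about sums of integer points of convex sets. We then compare this question with a relaxation over the reals. If the relaxation is wide in every integer direction, it can be rounded to a solution. Otherwise we cut it into finitely many slices, which gives simpler instances.

\subsection{Design of the algorithm}

A set is \emph{semialgebraic} if it is first-order definable in $(\R,+,\times,<)$ with real constants. An object is \emph{over $F$} if all its constants are in $F$. An affine map is \emph{integral} if its coefficients are integers. Convex sets need not be closed.

\begin{definition}[system]
A \emph{system} $S$ is a finite tree, with root $o$, in which
\begin{itemize}
\item each node $\tau$ has a dimension $n_\tau\ge0$ and a convex semialgebraic set $P_\tau\subseteq\R^{n_\tau}$;
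\item each child $\nu$ of a node $\tau$ has an integral affine map $M_\nu:\R^{n_\tau}\to\R^{1+n_\nu}$.
\end{itemize}
Define $X_\tau$, from the leaves up, as the set of $x\in P_\tau\cap\Z^{n_\tau}$ such that for each child $\nu$ of $\tau$,
\begin{equation}\label{eq:sum}
M_\nu(x)=(1,y_1)+\dots+(1,y_k)\quad\text{for some $k\ge0$ and $y_1,\dots,y_k\in X_\nu$.}
\end{equation}
The set of \emph{solutions} is $\Sol(S)=X_o$.
\end{definition}

We write $S_\tau$ for the subsystem rooted at $\tau$, and $S\cap Q$ for $S$ with $P_o$ replaced by $P_o\cap Q$.

\begin{lemma}\label{lem:reduction}
Let $F$ be computable. From a $\Ksum$-formula $\phi$ one can compute finitely many systems over $F$ such that $\phi$ is satisfiable iff one of them has a solution.
\end{lemma}

\begin{proof}
Define finite subsets of $F$ by $gen(c)=\{c\}$, $gen(E+E')=gen(E)\cup gen(E')$, $gen(c\times E)=c\,gen(E)$ and $gen(1_\psi\cdot E)=gen(\agg(E))=gen(E)$. Every value of $E$ is an integer combination of $gen(E)$. Let $\beta_1,\dots,\beta_m$ list these numbers for all subexpressions of $\phi$, and put $val(z)=\sum_i\beta_iz_i$ for $z\in\R^m$.

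A \emph{type} is a truth assignment to the subformulas of $\phi$ that respects $\lnot$ and $\lor$. For each type $t$ and $h\ge0$ we define a system $S_{h,t}$. Its root has a block $x_E$ of $m$ variables for each subexpression $E$. If $h>0$, then for each type $t'$ the root has the subtree $S_{h-1,t'}$ and a further block $z_{t'}$ of the appropriate dimension. The map of this child is the projection onto $z_{t'}$. Let $z_{t',E}$ be the part of $z_{t'}$ that corresponds to the block $x_E$ of the child. The convex set of the root is given by the following conditions, for the subexpressions and subformulas of $\phi$:
\begin{align*}
&val(x_c)=c, && val(x_{E+E'})=val(x_E)+val(x_{E'}),\\
&val(x_{c\times E})=c\,val(x_E), && val(x_{1_\psi\cdot E})=t(\psi)\,val(x_E),\\
&val(x_{\agg(E)})=\textstyle\sum_{t'}val(z_{t',E}), && val(x_E)\ge0\text{ if }t(E\ge0)=1,\text{ and }<0\text{ if not.}
\end{align*}
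The sum is empty when $h=0$.

We claim that integer blocks $(x_E)_E$ extend to a solution of $S_{h,t}$ iff some tree of height at most $h$ has a root of type $t$ at which each $E$ has value $val(x_E)$. We use induction on $h$. Given the tree, choose a solution $y$ for the subtree at each successor, and let $z_{t'}$ be the sum of the vectors $(1,y)$ over the successors of type $t'$. Given the solution, decompose each $z_{t'}$ as in~\eqref{eq:sum} and take a tree for each summand. Attach these trees to a new root labelled according to $t$. By structural induction, the conditions above force the announced values and truth values at this root.

The systems $S_{md(\phi),t}$ are therefore as required. \qed
\end{proof}

\paragraph{Relaxation.}
For a convex set $H$, let $\widehat H=\{0\}\cup\{\mu(1,y)\mid\mu>0,\ y\in H\}$, which is a convex cone. Given a family $H=(H_\nu)_{\nu\ne o}$ of convex sets $H_\nu\subseteq\R^{n_\nu}$, define
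\begin{align*}
R_\tau(H)&=\{x\in P_\tau\mid M_\nu(x)\in\widehat H_\nu\text{ for each child $\nu$ of $\tau$}\},\\
D_o(H)&=R_o(H),\\
D_\nu(H)&=\{y\in H_\nu\mid M_\nu(x)-(1,y)\in\widehat H_\nu\text{ for some }x\in D_\tau(H)\},
\end{align*}
where $\tau$ is the parent of $\nu$ in the last line. These sets are convex and monotone in $H$. The intention is that $H_\nu$ contains $X_\nu$. Then $D_\nu(H)$ contains every vector that a solution can use at $\nu$.

\begin{definition}[thin set]\label{def:thin}
A convex set $D\subseteq\R^n$ is \emph{thin} if one of the following holds:
\begin{enumerate}
\item[(a)] $D$ is empty;
\item[(b)] $|f|\le B$ on $D$, for a nonzero integral linear form $f$ and some $B\in\N$;
\item[(c)] $\theta_1g_1+\dots+\theta_qg_q=0$ on $D$, where the reals $\theta_j$ are linearly independent over $\Q$, the $g_j$ are integral affine functions, and $g_1$ is not constant.
\end{enumerate}
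The chosen case, with its data, is a \emph{witness}.
\end{definition}

Case (c) holds exactly when $D$ lies in a hyperplane. To see this, write the coefficients of an equation of the hyperplane in a $\Z$-basis of the group that they generate.

A witness determines finitely many \emph{slices}, which cover $D\cap\Z^n$. In case (a) there are none. In case (b) they are the sets $\{x\in\Z^n\mid f(x)=c\}$ for the integers $c$ with $|c|\le B$. In case (c) we take $\{x\in\Z^n\mid g_1(x)=0\}$, which suffices by independence. Empty slices are discarded. Each slice is the image of $\Z^{n-1}$ under an integral affine map, computable from the integer data of the witness~\cite[Chapter 5]{Schrijver}.

\paragraph{Splitting.}
Fix a node $\rho$ and slices of $\Z^{n_\rho}$, given by maps $\pi_1,\dots,\pi_r$. For each node $\tau$ on the path from $\rho$ to $o$, we define a finite list $\mathcal L_\tau$ of pairs $(T,\pi)$. Here $T$ is a system, and $\pi$ is an integral affine map from the root space of $T$ to $\R^{n_\tau}$.
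\begin{itemize}
\item $\mathcal L_\rho$ has one pair $(T_j,\pi_j)$ per slice. The system $T_j$ is $S_\rho$ with root dimension $n_\rho-1$, root set $\pi_j^{-1}(P_\rho)$, and maps $M_\nu\circ\pi_j$ for the children $\nu$ of $\rho$.
\item Let $\nu$ be on the path, with parent $\tau$ and list $\mathcal L_\nu=((T_j,\pi'_j))_j$. Let $\widehat\pi_j$ be the linear map sending $(1,y)$ to $(1,\pi'_j(y))$. Then $\mathcal L_\tau$ has a single pair $(T,\pi)$. The root of $T$ has variables $(x,(z_j)_j)$, subject to
\[
x\in P_\tau\quad\text{and}\quad M_\nu(x)=\textstyle\sum_j\widehat\pi_j(z_j).
\]
Its subtrees are the $T_j$, with the projections onto $z_j$ as maps, and the subtrees at the other children of $\tau$, with their old maps applied to $x$. The map $\pi$ is the projection onto $x$.
\end{itemize}
The systems in $\mathcal L_o$ are the result of \emph{splitting $S$ at $\rho$}.

\begin{definition}[refutation]\label{def:refutation}
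A \emph{refutation} of $S$ is a finite object, defined inductively, that consists of:
\begin{enumerate}
\item for each $\nu\ne o$, a finite, possibly empty, list of convex semialgebraic sets $Q_{\nu,j}$ such that $H_\nu=\R^{n_\nu}\setminus\bigcup_jQ_{\nu,j}$ is convex, with a refutation of each $S_\nu\cap Q_{\nu,j}$;
\item a node $\rho$ and a witness that $D_\rho(H)$ is thin;
\item a refutation of each system obtained by splitting $S$ at $\rho$ along the slices of this witness.
\end{enumerate}
\end{definition}

The induction stops when the lists in point 1 are empty, $\rho=o$ and there is no slice. Figure~\ref{fig:algo} gives the algorithm. It uses an enumeration of the pointed graphs and one of the candidate refutations over $F$.

\begin{figure}[t]
\begin{algorithmic}[1]
\Function{sat}{$\phi$}
\State $\mathcal S:=$ the systems given by Lemma~\ref{lem:reduction}
\For{$i=1,2,\dots$}
\If{the $i$-th pointed graph satisfies $\phi$} \Return true \EndIf
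\State remove from $\mathcal S$ the systems that the $i$-th candidate refutes
\If{$\mathcal S=\emptyset$} \Return false \EndIf
\EndFor
\EndFunction
\end{algorithmic}
\caption{Deciding $\Ksum$ for an effective field $F$.}\label{fig:algo}
\end{figure}

\subsection{Soundness and completeness}

\begin{proposition}\label{prop:main}
Let $F\subseteq\R$ be real closed. A system over $F$ has no solution iff it has a refutation over $F$.
\end{proposition}

The proof occupies this subsection. We first allow arbitrary real constants, and return to $F$ at the end.

\subsubsection{Splitting simplifies a system.}
If the root of $S$ has dimension $n$ and subtrees $S_1,\dots,S_r$, the \emph{rank} of $S$ is the ordinal
\[
\rk(S)=\omega^{\rk(S_1)+1}\oplus\dots\oplus\omega^{\rk(S_r)+1}\oplus n,
\]
where $\oplus$ is the natural sum. It does not depend on the sets $P_\tau$, and $\rk(S_\nu)<\rk(S)$ for $\nu\ne o$.

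\begin{lemma}\label{lem:split}
The systems obtained by splitting $S$ at $\rho$ have smaller rank than $S$. If one of them has a solution, so does $S$. The converse holds if the slices cover $D_\rho(H)\cap\Z^{n_\rho}$, for a family $H$ with $X_\nu\subseteq H_\nu$ for all $\nu\ne o$.
\end{lemma}

\begin{proof}
We show, going up from $\rho$, that the systems in $\mathcal L_\tau$ have rank below $\rk(S_\tau)$. At $\rho$ the dimension drops. Passing from $\nu$ to its parent, the term $\omega^{\rk(S_\nu)+1}$ is replaced by finitely many smaller powers of $\omega$ and a natural number. Their natural sum is smaller than that term.

Let $Y_\tau=\bigcup_{(T,\pi)\in\mathcal L_\tau}\pi(\Sol(T))$. Then $Y_\rho$ is the part of $X_\rho$ covered by the slices. If $\tau$ is the parent of $\nu$ on the path, then $Y_\tau$ satisfies the definition of $X_\tau$ with $Y_\nu$ in place of $X_\nu$. Hence $Y_\tau\subseteq X_\tau$ along the path, which gives the second claim.

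For the converse we show $X_\tau\cap D_\tau(H)\subseteq Y_\tau$. This holds at $\rho$ by assumption. Suppose it holds at $\nu$, with parent $\tau$, and let $x\in X_\tau\cap D_\tau(H)$. Write $M_\nu(x)$ as in~\eqref{eq:sum}. All the $y_i$ are in $H_\nu$, so $M_\nu(x)-(1,y_i)\in\widehat H_\nu$ for each $i$. Thus each $y_i$ is in $X_\nu\cap D_\nu(H)\subseteq Y_\nu$, and $x\in Y_\tau$. Finally $X_o\subseteq R_o(H)=D_o(H)$, so $X_o=Y_o$. \qed
\end{proof}

\subsubsection{Without thin sets, there is a solution.}
The \emph{width} of a compact set along a linear form $f$ is $\max f-\min f$ on that set. We use Khinchine's flatness theorem, with the bound of Kannan and Lov\'asz~\cite{KaLo}: there is a constant $\kappa$ such that every convex body in $\R^n$ without integer points has width at most $\kappa n^2$ along some nonzero integral form.

\begin{lemma}\label{lem:wide}
Let $D\subseteq\R^n$ be convex and not thin, and let $\delta>0$. There are a point $u$ and a nonempty convex set $Z=-Z$ such that $u+Z\subseteq D$ and every translate of $\delta Z$ contains an integer point.
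\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise let $W=\kappa n^3/\delta$. As (a) and (c) fail, $D$ contains a closed ball. Only finitely many nonzero integral forms give this ball width at most $W$. As (b) fails, for each of them there are two points of $D$ on which it differs by more than $W$. The convex hull $\Omega\subseteq D$ of the ball and these points has width greater than $W$ along every nonzero integral form. John's ellipsoid theorem gives an ellipsoid $Z$ centred at $0$ and a point $u$ with $u+Z\subseteq\Omega\subseteq u+nZ$. So $\delta Z$ has width greater than $\kappa n^2$ along every such form, and the flatness theorem applies to its translates. \qed
\end{proof}

Let $C$ be the family given by $C_\nu=\mathrm{conv}(X_\nu)$. These sets need not be semialgebraic, and the algorithm never computes them. The next lemma is the central step.

\begin{lemma}\label{lem:round}
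If no $D_\tau(C)$ is thin, then $S$ has a solution.
\end{lemma}

\begin{proof}
Write $D_\tau$ and $R_\tau$ for $D_\tau(C)$ and $R_\tau(C)$. The set $R_\tau$ is convex and contains $X_\tau$. Hence $D_\tau\subseteq C_\tau\subseteq R_\tau$ for $\tau\ne o$, while $D_o=R_o$.

Call $a\in D_\tau$ \emph{$\varepsilon$-absorbing} if $X_\tau$ contains every integer point that is a convex combination of points of $R_\tau$ with weight at least $\varepsilon$ on $a$. We prove, from the leaves up, that $D_\tau$ has an $\varepsilon$-absorbing point for every $\varepsilon\in(0,1]$. At a leaf, $X_\tau=R_\tau\cap\Z^{n_\tau}$, so any point of the nonempty set $D_\tau$ will do.

Let $\tau$ have $r\ge1$ children, and put $\eta=\varepsilon/r$. For each child $\nu$ we make the following choices, where $n=n_\nu$ and $\delta=\eta/(2(n+2))$.
\begin{itemize}
\item By induction, take a $\delta$-absorbing point $a_\nu\in D_\nu$.
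\item By Lemma~\ref{lem:wide}, take $u+Z\subseteq D_\nu$ such that every translate of $\frac{\delta}{n+2}Z$ contains an integer point.
\item The point $v=(a_\nu+u)/2$ is in $D_\nu$. So take $x_\nu\in D_\tau$ with $M_\nu(x_\nu)\in(1,v)+\widehat C_\nu$.
\end{itemize}
Let $a\in D_\tau$ be the average of the $r$ points $x_\nu$. We check that $a$ is $\varepsilon$-absorbing.

Let $x$ be an integer point that is a convex combination of points of $R_\tau$ with weight at least $\varepsilon$ on $a$. Then $x\in P_\tau$. Fix a child $\nu$. We can write $x=\eta x_\nu+(1-\eta)x'$ with $x'\in R_\tau$, so $M_\nu(x)\in\eta(1,v)+\widehat C_\nu$. By Carath\'eodory's theorem for cones in $\R^{n+1}$,
\[
M_\nu(x)=\eta(1,v)+\sum_{j=1}^{n+1}\mu_j(1,y_j)\qquad\text{with }\mu_j\ge0\text{ and }y_j\in X_\nu.
\]
Remove $\lfloor\mu_j\rfloor$ copies of each $(1,y_j)$. What remains is an integer vector
\[
(m,s)=\frac\eta2(1,a_\nu)+\frac\eta2(1,u)+\sum_{j=1}^{n+1}(\mu_j-\lfloor\mu_j\rfloor)(1,y_j),
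\]
and $1\le m\le n+2$. It is enough to write $(m,s)$ in the form~\eqref{eq:sum}.

The point $s/m$ is a convex combination of $a_\nu$, $u$ and the $y_j$, all of which lie in $R_\nu$. Both $a_\nu$ and $u$ have weight $\eta/(2m)\ge\delta$. Moving $u$ within $u+Z\subseteq R_\nu$ reaches every point of $s/m+\delta Z$ and leaves the weight of $a_\nu$ unchanged. So all integer points of $s/m+\delta Z$ are in $X_\nu$. Choose an integer point $w=s/m+e$ with $e\in\frac{\delta}{n+2}Z$, and let
\[
w'=s-(m-1)w=s/m-(m-1)e.
\]
Both $w$ and $w'$ are integer points of $s/m+\delta Z$, and $(m,s)=(m-1)(1,w)+(1,w')$. This proves~\eqref{eq:sum} for each $\nu$. Hence $x\in X_\tau$, and the induction is complete.

Finally take a $\frac12$-absorbing $a\in D_o$, and apply Lemma~\ref{lem:wide} to $D_o$ with $\delta=\frac12$. The set $\frac12a+\frac12(u+Z)$ contains an integer point, and this point is in $X_o$. \qed
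\end{proof}

\subsubsection{Thinness has a finite description.}
A \emph{hemispace} is a convex set with convex complement. We use a classical form of separation: for disjoint convex sets $N_1,N_2\subseteq\R^n$, some semialgebraic hemispace contains $N_1$ and avoids $N_2$. This is trivial if one set is empty, which covers $n=0$. Otherwise take a nonconstant affine function $\lambda$ with $\lambda\ge0$ on $N_1$ and $\lambda\le0$ on $N_2$. Add to $\{\lambda>0\}$ the hemispace of $\{\lambda=0\}$ given by induction on $n$.

\begin{lemma}\label{lem:separate}
Let $Q$ be convex and disjoint from $D_\rho(C)$. Then $Q$ is disjoint from $D_\rho(H)$ for some family $H$ in which each $H_\nu$ is a finite intersection of semialgebraic hemispaces containing $C_\nu$.
\end{lemma}

\begin{proof}
Unfold the definition of $D_\rho(C)$ along the path from $o$ to $\rho$, writing $y\in C_\nu$ as $(1,y)\in\widehat C_\nu$. The hypothesis says that a finite list of convex conditions on a tuple $w=(x_o,\dots,x_\rho)$ is unsatisfiable. These are $x_o\in P_o$, $x_\rho\in Q$, and conditions $\Lambda(w)\in\widehat C_\nu$ with $\Lambda$ affine.

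We weaken the conditions of the last kind one at a time. Consider $\Lambda(w)\in\widehat C_\nu$, and let $N$ be the image under $\Lambda$ of the tuples satisfying all the other current conditions. The set $N$ is convex and avoids $\widehat C_\nu$, so $0\notin N$. The set $N'=\{s/\mu\mid(\mu,s)\in N,\ \mu>0\}$ is convex and avoids $C_\nu$. Take a semialgebraic hemispace $J\supseteq C_\nu$ avoiding $N'$. Then $\widehat J$ avoids $N$, so the list stays unsatisfiable when this condition is replaced by $\Lambda(w)\in\widehat J$.

At the end, let $H_\nu$ be the intersection of the hemispaces used for $\nu$, or $\R^{n_\nu}$ if there are none. A point of $D_\rho(H)\cap Q$ would give a tuple satisfying the final list. \qed
\end{proof}

\subsubsection{Constants can be taken in $F$.}
The separating hyperplanes may have coefficients outside $F$. Tarski's transfer principle alone does not remove them, because linear independence over $\Q$ is not a first-order condition.

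\begin{lemma}\label{lem:transfer}
Let $F\subseteq\R$ be real closed, let $U\subseteq\R^m$ be semialgebraic over $F$, and let $\theta^*\in U$. There is $\theta\in U\cap F^m$ such that, for all $c\in\Q^m$, $c\cdot\theta=0$ implies $c\cdot\theta^*=0$.
\end{lemma}

\begin{proof}
Over a real closed field, a semialgebraic set is a finite union of images of open cubes $(0,1)^d$ under semialgebraic $C^\infty$ maps~\cite[Proposition 2.9.10]{BCR}. Apply this over $F$ and transfer to $\R$, where such maps are analytic~\cite[Proposition 8.1.8]{BCR}. We get an analytic map $g:(0,1)^d\to U$, definable over $F$, whose image contains $\theta^*$. If $d=0$ then $\theta^*\in F^m$, so assume $d\ge1$.

By quantifier elimination, the set $\{(c,t)\in\R^m\times(0,1)^d\mid c\cdot g(t)=0\}$ is a Boolean combination of sign conditions on finitely many polynomials $h_i(c,t)$. Let $N$ bound their degrees, and let $F_0\subseteq F$ be the field generated by their coefficients. Choose $t_1,\dots,t_d\in F\cap(0,1)$ in turn, so that $t_j$ has degree greater than $N$ over $F_0(t_1,\dots,t_{j-1})$. This is possible. That field has some finite degree $e$ over a purely transcendental extension of $\Q$, and $2^{-1/k}$ has degree $k$ over the latter, so we may take $t_j=2^{-1/k}$ with $k>Ne$.

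No nonzero polynomial over $F_0$ of degree at most $N$ vanishes at $t=(t_1,\dots,t_d)$. Put $\theta=g(t)\in U\cap F^m$, and suppose $c\cdot\theta=0$ with $c\in\Q^m$. Each $h_i(c,\cdot)$ is either the zero polynomial or nonzero at $t$, so its sign is constant near $t$. Hence $c\cdot g$ vanishes near $t$. Being analytic, it vanishes on the whole cube, and $c\cdot\theta^*=0$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
\fbox{$\Leftarrow$} We use induction on the refutation. By point 1 of Definition~\ref{def:refutation}, $X_\nu$ avoids every $Q_{\nu,j}$, so $X_\nu\subseteq H_\nu$. By point 2, the slices cover $D_\rho(H)\cap\Z^{n_\rho}$. By point 3, no system obtained by splitting has a solution. Lemma~\ref{lem:split} shows that $S$ has none.

\fbox{$\Rightarrow$} We first prove, by induction on the rank, that every system over $\R$ without solutions has a refutation over $\R$. By Lemma~\ref{lem:round}, some $D_\rho(C)$ is thin. Its witness says that $D_\rho(C)$ is contained in the empty set, a slab or a hyperplane. In each case the complement is a union of at most two convex sets. Apply Lemma~\ref{lem:separate} to each of them and intersect the resulting families. This gives a family $H$ such that the same witness is valid for $D_\rho(H)$.

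Let the $Q_{\nu,j}$ be the complements of the hemispaces defining $H_\nu$. They avoid $X_\nu$, so the systems $S_\nu\cap Q_{\nu,j}$ have no solution. Neither do the systems obtained by splitting, by Lemma~\ref{lem:split}. All these systems have smaller rank than $S$. So they have refutations, and therefore so does $S$.

Now let $S$ be over $F$. Let $\theta^*$ list the real numbers introduced at all stages of its refutation, namely the constants of the sets $Q_{\nu,j}$ and the numbers $\theta_j$ of the witnesses. Regard these as variables, and keep all other data fixed. The slices depend only on the fixed data, so every set occurring in the refutation is definable over $F$ from these variables. A tuple $\theta$ then yields a refutation of $S$ provided that:
\begin{itemize}
\item the required sets are convex, and each $D_\rho(H)$ satisfies the inclusion stated by its witness;
\item the subtuples used in witnesses of kind (c) are linearly independent over $\Q$.
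\end{itemize}
The first requirement defines a semialgebraic set $U$ over $F$ that contains $\theta^*$. The point $\theta\in U\cap F^m$ of Lemma~\ref{lem:transfer} also meets the second requirement, since $\theta^*$ does. \qed
\end{proof}

\begin{theorem}\label{th:main}
Let $F$ be a computable real closed subfield of $\R$. Satisfiability of $\Ksum$ is decidable iff linear independence over $\Q$ is decidable in $F$. In particular, it is decidable for real algebraic coefficients.
\end{theorem}

\begin{proof}
Suppose $F$ is effective. Formulas can be evaluated on a given graph. Candidate refutations over $F$ can also be checked: the first requirement above by Tarski's quantifier elimination, and the second by assumption. By Lemma~\ref{lem:reduction} and Proposition~\ref{prop:main}, the algorithm of Figure~\ref{fig:algo} stops with the correct answer.

Conversely, $c_1,\dots,c_k\in F$ are linearly dependent over $\Q$ iff the formula
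$\big(\sum_ic_i\times(\#p_i-\#q_i)=0\big)\land\bigvee_i(\#p_i\ne\#q_i)$
is satisfiable. \qed
\end{proof}

\begin{corollary}
Over an effective field, P1--P4 are decidable for all GNNs of Section~\ref{sec:gnn} and all $\Ksum$-formulas. So is the equivalence of two GNNs.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:tologic}, each question is answered by testing the satisfiability of a Boolean combination of two formulas. \qed
\end{proof}

\subsection{Complexity}

A \emph{$\sigma$-GNN} has layers $\mathit{COMB}_t(x,y)=\sigma(xW_t+yW'_t+b_t)$ and a linear $\mathit{CLS}$, as in~\cite{NS}. A \emph{ReLU-GNN} has the same layers with ReLU in place of $\sigma$, and accepts if the first coordinate of $x_L$ is at least $1/2$. For rational weights, Benedikt, Lu and Tan prove that satisfiability of ReLU-GNNs is \NEXPTIME-complete, and undecidable on undirected graphs \cite[Theorems 6.20 and 6.10, and the undirected versions in their appendix]{BLT}. For truncated ReLU they obtain \PSPACE\ in both settings. One irrational weight removes this advantage of truncation.

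\begin{theorem}\label{th:lower}
Satisfiability of $\sigma$-GNNs with weights in $\Z[\sqrt2]$ is \NEXPTIME-hard. On undirected graphs it is undecidable.
\end{theorem}

\begin{proof}
From a rational ReLU-GNN $A$ we build in polynomial time a $\sigma$-GNN $A'$ that is equisatisfiable with $A$ in both settings. The idea is to send an unbounded integer $k$ along an edge as the fractional part of $k\sqrt2$.

ReLU commutes with positive scaling. So we may assume that $A$ has integer weights, hence states in $\N^d$, and accepts iff $x_{L,1}\ge N$ for an integer $N$. Take fresh propositions $m$ and $a_{t,i},a'_{t,i},s_{t,i},s'_{t,i}$, for $0\le t\le L$ and $1\le i\le d$. Write $\#a_t$ for the vector $(\#a_{t,i})_i$, and likewise $\#s_t$.

A $\sigma$-GNN can copy its features from layer to layer. We may therefore define features successively, each as $\sigma$ of an affine combination of earlier features and their sums over successors. Let
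\[
z_{t,i}=\sigma\big(\sigma(\sqrt2\,\#a_{t,i}-\#a'_{t,i})+1_m-1\big),
\]
which is $0$ where $m$ is false. Call a vertex \emph{good} if, for all $t$ and $i$:
\begin{enumerate}
\item $0\le\sqrt2\,\#a_{t,i}-\#a'_{t,i}\le1$;
\item $\agg(z_{t,i})=\sqrt2\,\#s_{t,i}-\#s'_{t,i}$;
\item $\#a_0$ is the initial state of $A$ at this vertex, and $\#a_t=\mathrm{ReLU}(\#a_{t-1}W_t+\#s_{t-1}W'_t+b_t)$ for $t\ge1$.
\end{enumerate}
Condition 3 is a Boolean combination of integer inequalities, so its truth value can be computed as in~\cite[Theorem 1]{NS}. Conditions 1 and 2 are conjunctions of inequalities $E\le0$, each equivalent to $\sigma(E)=0$. Adding the violations and applying $\sigma$ gives a feature $e$ that vanishes exactly at the good vertices. Put
\[
e_0=\sigma(e+1_m-1),\qquad e_{j+1}=\sigma\big(\sigma(e_j+\agg(e_j))+1_m-1\big).
\]
At an $m$-vertex $u$, we have $e_L=0$ iff every vertex reachable from $u$ in at most $L$ steps within the $m$-vertices is good. Let $A'$ accept iff $-e_L-1_{\lnot(m\land\#a_{L,1}\ge N)}\ge0$.

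Suppose $A$ accepts $(G,u)$. Make $m$ true and the other fresh propositions false throughout $G$. Give each vertex $v$ new successors, each carrying a single fresh proposition other than $m$. Choose their numbers so that $\#a_{t,i}=x_{t,i}(v)$ and $\#a'_{t,i}=\lfloor\sqrt2\,x_{t,i}(v)\rfloor$, and so that $\#s_{t,i}$ and $\#s'_{t,i}$ are the sums of these two quantities over the old successors of $v$. In the undirected case, add the reverse edges. All $m$-vertices are good, so $A'$ accepts at $u$.

Suppose $A'$ accepts $(G',u)$. Let $G$ be the subgraph induced by the $m$-vertices, and let $x_t$ be the states of $A$ on $G$. We show that $\#a_t=x_t(v)$ at every $v$ within distance $L-t$ of $u$ in $G$. For $t=0$ this is condition 3. For $t\ge1$, induction and condition 1 give $z_{t-1,i}(w)\in\sqrt2\,x_{t-1,i}(w)+\Z$ for each successor $w$ of $v$ in $G$. As $\sqrt2$ is irrational, condition 2 at $v$ yields $\#s_{t-1}=\sum_wx_{t-1}(w)$. Condition 3 then gives the claim. Thus $x_{L,1}(u)\ge N$, and $A$ accepts $(G,u)$. \qed
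\end{proof}

\subsection{A \PSPACE\ subcase}

In $\Ksharp_F$, only truth values travel along edges, and algebraic coefficients do not raise the complexity. Here the input contains a real algebraic number $\alpha$, given by all the coefficients of its minimal polynomial and an isolating interval. Elements of $\Q(\alpha)$ are written in the basis of powers of $\alpha$. An object is \emph{small} if its bit size is polynomial in that of the input.

\begin{lemma}\label{lem:small}
If finitely many strict and non-strict linear inequalities over $\Q(\alpha)$ have a common integer solution, then they have a small one.
\end{lemma}

\begin{proof}
We use three standard facts. First, the determinant of a small matrix over $\Q(\alpha)$ is small: clear denominators, expand it as a polynomial in $\alpha$, and reduce. Second, by Liouville's inequality, a small nonzero element has absolute value between $2^{-\poly}$ and $2^{\poly}$. Third, the integer solutions of a small rational system of equations, if there are any, are the image of some $\Z^k$ under a small injective integral affine map~\cite[Chapter 5]{Schrijver}.

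By Cramer's rule and the first two facts, a nonempty polyhedron $\{Mx\ge b\}$ with small data is the sum of a polytope of norm $2^{\poly}$ and the cone $\Gamma=\{Mx\ge0\}$. Moreover, $\Gamma$ has finitely many generators, each of them small.

Let $x^*$ be an integer solution. Turn the inequalities that are tight at $x^*$ into equations, and make the others strict. On integer points, an equation over $\Q(\alpha)$ amounts to one rational equation per basis element. After parametrising their integer solutions, we may assume that the constraints are $Mx>b$.

Let $V$ be the least rational subspace containing $\Gamma$. It is spanned by the coefficient vectors of the generators of $\Gamma$ in the basis of powers of $\alpha$. So $V=\ker N$ for a small integer matrix $N$. The integer vector $Nx^*$ is small, by the decomposition above. Parametrise the integer solutions of $Nx=Nx^*$ by $\Z^k$. The linear part of this parametrisation is a rational isomorphism from $\R^k$ to $V$. Thus the new constraints, still written $Mx>b$, are small and solvable, and now no nonzero integral form vanishes on $\Gamma$. If $k=0$ we are done.

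Maximise $t\le1$ subject to $Mx\ge b+(t,\dots,t)$. The optimum is positive, and is attained at a point whose coordinates are quotients of small determinants. Hence $\{Mx>b\}$ contains a closed ball $B$ of radius $r\ge2^{-\poly}$ whose centre has norm at most $2^{\poly}$. For $T>0$ it also contains
\[
\Omega=B+T\,\mathrm{conv}(0,c_1,c_2,\dots),
\]
where the $c_j$ are small generators of $\Gamma$. Let $f$ be a nonzero integral form. If $\|f\|>\kappa k^2/r$, then $B$ already has width greater than $\kappa k^2$ along $f$. Otherwise $f$ is small. Some $f(c_j)$ is then small and nonzero, so $|f(c_j)|\ge2^{-\poly}$. A single $T=2^{\poly}$ therefore makes all these widths of $\Omega$ greater than $\kappa k^2$. By the flatness theorem $\Omega$ contains an integer point. This point is small, and so is its image under the two parametrisations. \qed
\end{proof}

\begin{theorem}\label{th:pspace}
Satisfiability of $\Ksharp_{\Q(\alpha)}$, with $\alpha$ part of the input, is \PSPACE-complete.
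\end{theorem}

\begin{proof}
Hardness is inherited from modal logic K~\cite{Ladner}. For membership, expand each inequality into a linear combination of $1$ and terms $1_\psi$ and $\#\psi$. The coefficients are small.

The following nondeterministic procedure tests a conjunction $\chi$ of subformulas of $\phi$ and their negations. Guess truth values for the subformulas that occur in $\chi$ outside any $\#$, respecting the connectives and making $\chi$ true. This fixes the terms $1_\psi$ at this level. Let $\#\psi_1,\dots,\#\psi_n$ be the outermost counting terms. Guess at most $2n\log_2(4n)$ words $w\in\{0,1\}^n$, or none if $n=0$, and a small integer $x_w\ge1$ for each. Check that setting $\#\psi_i=\sum_{w:w_i=1}x_w$ gives each inequality its guessed truth value. For each guessed $w$, recursively test
\[
\chi_w=\bigwedge_{w_i=1}\psi_i\land\bigwedge_{w_i=0}\lnot\psi_i.
\]

If all tests succeed, attach $x_w$ copies of a model of each $\chi_w$ to a root with the guessed valuation. This is a model of $\chi$. Conversely, in a model of $\chi$, the vector $(\#\psi_i)_i$ is a sum of words $w$ for which $\chi_w$ is satisfiable. By~\cite[Theorem 1]{ES}, a nonnegative integer combination of vectors of $\{0,1\}^n$ is such a combination of at most $2n\log_2(4n)$ of those vectors. For these words, Lemma~\ref{lem:small} provides small multiplicities that give each inequality the same truth value.

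The recursion depth is at most $md(\phi)$. Each call uses polynomial space, since the sign of a small element is found by approximating $\alpha$ to polynomially many bits. Savitch's theorem concludes. \qed
\end{proof}

\section{Related work}

The logic $\Ksharp$, problems P1--P4 and the variables $x_w$ come from~\cite{NS}. The \PSPACE\ bound of~\cite{NSST} rests on the Presburger modal logic of Demri and Lugiez~\cite{DL}. The recursion in Theorem~\ref{th:pspace}, with its few words $w$, is the usual one for integer coefficients (see~\cite{Notes}). What we add to it is Lemma~\ref{lem:small}.

The closest result to Theorem~\ref{th:main} is that of~\cite{BLT} for rational piecewise linear GNNs. It relies on existential Presburger arithmetic with stars, studied by Haase and Zetzsche~\cite{HZ}. The same paper~\cite{BLT} uses the weight $\sqrt2$ to show that its finiteness argument needs rational coefficients. Later decidability results concern quantized networks~\cite{SST} and rational networks with global readout~\cite{BLPT}. Real coefficients appear in results on expressiveness, such as~\cite{ReLU}. A survey is given in~\cite{KL}.

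A system with a single node asks for an integer point in a convex semialgebraic set, a problem solved by Khachiyan and Porkolab~\cite{KP}. Systems of rational polyhedra fall under~\cite{HZ}. Proposition~\ref{prop:main} handles convex semialgebraic constraints and nested sums together, although without the complexity bounds of these two works. With alternating quantifiers, linear integer arithmetic with algebraic coefficients is undecidable in general~\cite{HNP}.

Our proof borrows several ideas. Branching along a direction of small width is due to Lenstra~\cite{Lenstra}, and the treatment of irrational hyperplanes and recession cones is in the spirit of~\cite{KP}. Decomposing an instance until a relaxation becomes exact is the scheme of Kosaraju's reachability algorithm~\cite{Kosaraju}. Searching in parallel for a solution and for a definable over-approximation follows Leroux~\cite{Leroux}.

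\section{Perspectives}

The main open question is the complexity of $\Ksum$ over the real algebraic numbers. Our lower bound is \NEXPTIME, and our proof gives no bound on the size of a refutation. A first step would be a quantitative form of Lemma~\ref{lem:separate}.

A second direction is to enrich the specifications. Lemma~\ref{lem:reduction} produces only linear constraints, while Proposition~\ref{prop:main} allows all convex semialgebraic ones. By adding such a constraint at the root, one can already decide whether the final state of a GNN can enter a given Euclidean ball. It would be interesting to find a natural modal language that uses this freedom at every depth.

\appendix
\section{Appendix}

\subsection{Proof of the claims in Example~\ref{ex:quadratic}}

Since $\sqrt2$ is irrational, $b-\sqrt2a$ takes arbitrarily small positive values for $a,b\in\N$. Taking $k$ successors at which $0<E\le1/k$ shows that every $k\ge1$ occurs, and $k=0$ is trivial.

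Consider a vertex that satisfies the formula and has $k\ge1$ successors. Let $a_i$ and $b_i$ be the values of $\#p$ and $\#q$ at the $i$-th successor, and let $\varepsilon_i=b_i-\sqrt2a_i$, which lies in $(0,1]$. The integer $b_i^2-2a_i^2=\varepsilon_i(\varepsilon_i+2\sqrt2a_i)$ is positive, so $\varepsilon_i\ge1/(1+2\sqrt2a_i)$. Put $a=\sum_ia_i=\agg(\#p)$. By the inequality between the arithmetic and harmonic means,
\[
1\ge\sum_i\varepsilon_i\ge\frac{k^2}{k+2\sqrt2\,a},
\]
that is, $a\ge(k^2-k)/(2\sqrt2)$.

A semilinear subset of $\N^2$ with unbounded first coordinate contains an infinite arithmetic progression along which that coordinate grows. Along it we would have $a=O(k)$, contradicting this bound. \qed

\end{document}
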